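# Submanifold density estimation without geometric bias: every 3-uniform measure is a cone

Claude

*Autonomous unpublished manuscript*

## Abstract

The submanifold kernel density estimator of Ozakin and Gray measures distances in $\mathbb R^N$ but normalizes its kernel for the intrinsic dimension $n$. Part of its bias is therefore caused by the shape of the support. This part vanishes for all points, kernels and bandwidths exactly when the volume measure of the support is *$n$-uniform*: every ball centered on the support has the volume of a Euclidean $n$-ball. Such measures were classified in 1987 for $n\le2$ and for $N=n+1$. We classify them for $n=3$ and every $N$, by proving that they are all cones. Together with Nimer's work on the conical case, this leaves only planes and cones over certain arrangements of round 2-spheres. As an application, we characterize the compact supports on which the estimator with $n=3$ is uniformly consistent for a positive continuous density, for all kernels and admissible bandwidths. These supports are topological manifolds apart from finitely many conical points.

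## 1 Introduction: Density estimation and the shape of the support

Let $V$ be a nonzero Radon measure on $\mathbb R^N$ with support $M$, thought of as an $n$-dimensional volume. Given an independent sample $y_1,\dots,y_m$ from a probability measure $fV$, Ozakin and Gray [12] estimate $f$ at $p\in M$ by

$$\hat f_m(p)=\frac1{mh_m^n}\sum_{i=1}^mK\Big(\frac{|y_i-p|}{h_m}\Big).\tag{1}$$

For the volume measure of a smooth submanifold and a twice differentiable $f$, they obtain a mean squared error of order $m^{-4/(n+4)}$. They close by observing that real data can hardly be expected to lie on a smooth manifold, and they predict that consistency survives under weaker assumptions.

How far the assumptions can be weakened is decided by

$$\Theta_h(p)=h^{-n}\int K(|y-p|/h)\,dV(y).$$

Indeed, for continuous $f$ the mean of (1) is $(f(p)+o(1))\Theta_{h_m}(p)$. We call $\Theta_h(p)-1$ the *geometric bias*. By Preiss's theorem [13], it tends to zero almost everywhere, for all kernels, exactly when $V$ is Hausdorff measure $\mathcal H^n$ on an $n$-rectifiable set. Consistency that is uniform in $p$ is more delicate. Magnifying $M$ around moving points produces limits with no geometric bias at all, and one needs to know what these limits can be.

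**Uniform measures.** The measure $V$ is *$n$-uniform* if $V(B(p,r))=\omega_nr^n$ for all $p\in M$ and $r>0$, where $\omega_n$ is the volume of the unit $n$-ball. Planes are examples. So is the cone $x_1^2+x_2^2+x_3^2=x_4^2$ in $\mathbb R^4$, with $n=3$. Classifying uniform measures is a long-standing problem of geometric measure theory [5, 11].

**Previous work.** On manifolds, estimators of the form (1) have been analyzed further in [2, 17]. Rectifiable supports are treated in [3, 6].

Preiss [13] showed that $n$-uniform measures are flat for $n\le2$. Kowalski and Preiss [9] showed that in codimension one the only other examples are products of the cone above with a Euclidean space. In general, the support is an analytic variety [8] and is uniformly rectifiable [16]. The work closest to ours is that of Nimer [11], who constructed infinitely many new 3-uniform cones and described 3-uniform measures under the assumption that they are cones. To our knowledge it has remained open, already in $\mathbb R^5$, whether a 3-uniform measure can fail to be a cone, or can be a smooth curved manifold.

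Measures that are asymptotically uniform at small scales are studied in [4, 7, 14] under flatness assumptions. Their singular points are studied in [1, 10], where the sharp results use the codimension-one classification.

**This paper.** We prove that every 3-uniform measure, in any codimension, is a cone. We then determine the compact supports on which (1), with $n=3$, is uniformly consistent. The proof builds on Preiss's moment expansions and Nimer's theorem on cones. What we add is a rigidity theorem: a 3-uniform measure is a translate of the cone to which it is asymptotic at infinity.

## 2 The estimator and its unbiased supports

**Motivation.** From now on $n=3$. A *kernel* is a Lipschitz function $K:[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$ and satisfies $\int_{\mathbb R^3}K(|z|)\,dz=1$. Multiples of rescaled kernels approximate the indicator of a ball from both sides. Hence $V$ is 3-uniform exactly when $\Theta_h(p)=1$ for all kernels, all $h>0$ and all $p\in M$.

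Curved examples come from Archimedes' theorem that a linear function on a round 2-sphere is uniformly distributed. Several small spheres can imitate one unit sphere if the corresponding intervals fit end to end. The following arrangements are Nimer's distance symmetric spheres [11].

**Definition 2.1.** Let $L\ge1$ be an integer, $c^2=1/(2L)$, and $F\subset\mathbb R^N$ a three-dimensional subspace. Let $\xi_1,\dots,\xi_{2L}\in F^\perp$ satisfy $|\xi_i|^2=1-c^2$. Suppose that for each $i$ the *levels* $|\xi_i-\xi_{i'}|^2/(4c^2)$, $1\le i'\le 2L$, are the numbers $0,1,\dots,2L-1$ in some order. Put

$$S_i=\{c\omega+\xi_i:\omega\in F,\ |\omega|=1\},\qquad\Omega=\bigcup_iS_i,\qquad C=\{r\theta:r\ge0,\ \theta\in\Omega\}.$$

Any translate of $C$ is called a *layered cone*.

For example, one can take $2L=2^d$ and the vectors $c(\pm1,\pm\sqrt2,\dots,\pm2^{(d-1)/2})$. The case $d=1$ is the Kowalski–Preiss cone.

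The set $\Omega$ has area $4\pi$. It is symmetric, because the top level forces $\xi_{i'}=-\xi_i$. If $\theta\in S_i$ and the pair $(i,i')$ has level $\ell$, then $\theta\cdot\theta'$, for $\theta'\in S_{i'}$, is uniformly distributed on

$$[a_{\ell+1},a_\ell],\qquad a_\ell=1-\ell/L.$$

Thus $\theta\cdot\theta'$ is uniform on $[-1,1]$ for $\theta'\in\Omega$, as on the unit 2-sphere. Polar coordinates show that $\mathcal H^3|_C$ is 3-uniform.

**Statement of the theorems.**

**Theorem 2.1.** *A measure on $\mathbb R^N$ is 3-uniform if and only if it is the restriction of $\mathcal H^3$ to an affine 3-plane or to a layered cone. For each $N$ there are finitely many such measures up to rigid motions. If the support is a manifold, it is a plane.*

**Theorem 2.2.** *Suppose $M$ is compact, and $f$ is a positive continuous probability density with respect to $V$. The following are equivalent.*

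*(a) For every kernel and every bandwidth sequence with $h_m\to0$ and $mh_m^3\to\infty$,*
$$\sup_{p\in M}\mathrm E\big[(\hat f_m(p)-f(p))^2\big]\to0.$$

*(b) For all $p_k\in M$ and $r_k\to0$, the measures $r_k^{-3}V(p_k+r_k\,\cdot)$ have a subsequence converging weakly to $\mathcal H^3$ on a 3-plane or a layered cone that contains the origin.*

*When they hold, there is a finite set $\Sigma\subset M$ with the following properties. If $p_k=p\in\Sigma$ for all $k$, every limit is a layered cone with vertex at the origin. If $p_k\to p\notin\Sigma$, every limit is a plane. The set $M\setminus\Sigma$ is a topological 3-manifold.*

Here weak convergence is tested against compactly supported continuous functions. Theorem 2.1 will follow from two rigidity lemmas in Section 4. The first concerns displacements within the linear span of the asymptotic cone, and the second concerns displacements out of that span.

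## 3 Preliminary results

For $s>0$ and a function $g$ of polynomial growth, write

$$G_s[g]=(s/\pi)^{3/2}\int g(y)e^{-s|y|^2}dV(y).$$

We use two published theorems.

**Theorem 3.1** (Preiss [13, Section 3]; see also [5, Chapters 6–9]). *Let $V$ be 3-uniform, with $0\in M$.*

*(a) As $R\to\infty$, $R^{-3}V(R\,\cdot)$ converges weakly to a 3-uniform measure $V_\infty$ that is invariant under these rescalings.*

*(b) If $V_\infty$ is carried by a 3-plane, so is $V$.*

*(c) For every polynomial $P$, $G_s[P]$ has an asymptotic expansion to all orders in integer powers of $s$ as $s\downarrow0$.*

*(d) There is $\varepsilon_0=\varepsilon_0(N)>0$ such that, unless $V_\infty$ is carried by a 3-plane, $\int_{B(0,1)}\operatorname{dist}(y,D)^2dV_\infty>\varepsilon_0$ for every three-dimensional subspace $D$.*

**Theorem 3.2** (Nimer [11]). *If a 3-uniform measure is invariant under the rescalings in (a), its support meets the unit sphere in a finite union of round 2-spheres.*

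We include the passage from this statement to the form of Nimer's description that we need.

**Lemma 3.1.** *A measure as in Theorem 3.2 is $\mathcal H^3$ on a plane or a layered cone.*

*Proof.* By differentiation of measures, it is $\mathcal H^3$ on its support. Let $\Omega$ be the union of the spheres $S_i$, where $S_i$ has center $\xi_i$, radius $c_i$, and direction space $F_i\perp\xi_i$. Write $\mathrm{pr}_i$ for projection onto $F_i$.

For $\theta\in\Omega$ and $\rho\ge0$, uniformity gives $G_1[e^{2\rho\theta\cdot y}]=e^{\rho^2}$. Comparing powers of $\rho$ shows that area on $\Omega$, pushed forward by $\theta'\mapsto\theta\cdot\theta'$, has density $2\pi$ on $[-1,1]$. In particular $\mathrm{pr}_j\theta\neq0$. After division by $2\pi$, the sphere $S_j$ contributes the height $c_j/|\mathrm{pr}_j\theta|\le1$ on the interval with endpoints $\theta\cdot\xi_j\pm c_j|\mathrm{pr}_j\theta|$.

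Fix $i$. These endpoints are analytic functions of $\theta\in S_i$. Call $j$ *bad* if one of its endpoints is nonconstant. Work on a connected open subset of $S_i$ on which any two of the endpoints and the constant $1$ are identical or everywhere distinct.

Suppose there are bad indices, and let $a$ be their largest upper endpoint. Either $a=1$, or $a$ is the lower endpoint of some intervals, none of which is bad. In both cases $a$ is constant. Balancing the heights at $a$ gives

$$\sum_j\frac{c_j^2}{a-\theta\cdot\xi_j}=\text{constant},$$

where the sum is over the bad indices with upper endpoint $a$. By analyticity this holds on all of $S_i$, where the denominators are positive and nonconstant. Restrict to a great circle on which some denominator is nonconstant, and complexify the angle. Terms sharing a pole are positive multiples of each other, so the pole cannot cancel. Hence no index is bad.

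It follows that $\xi_j\perp F_i$ for all $i,j$. For $\theta\in S_i$ we then have $c_j\le|\mathrm{pr}_j\theta|\le c_i$. By symmetry, all radii equal one number $c$, and all the spaces $F_i$ coincide. The intervals have height one and length $2c^2$, and they tile $[-1,1]$. This is the level condition. A single sphere gives a plane. Otherwise the pairs of level one form a perfect matching, so the number of spheres is even. $\square$

Until the proof of Theorem 2.1 is complete, $V$ is 3-uniform and $V_\infty=\mathcal H^3|_C$ for a layered cone $C$. We allow any origin, on $M$ or not. This choice does not affect $V_\infty$. Let $\langle\cdot\rangle$ denote the average over $\Omega$, and put $\Gamma_k=\Gamma(\frac{k+3}2)/\Gamma(\frac32)$. Note that $q!\,4^q\,\Gamma_{2q}=(2q+1)!$.

**Lemma 3.2.** *There are linear functionals $\delta_j$ such that, for $P$ homogeneous of degree $k$,*

$$G_s[P]\sim\sum_{j\ge0}\delta_j(P)s^{(j-k)/2},\qquad\delta_j(P)=0\ \text{ if }j-k\text{ is odd},$$

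$$\delta_j(|y|^2P)=\tfrac12(3+k-j)\,\delta_j(P).\tag{2}$$

*Define*

$$H_q(x)=(2q+1)\langle(x\cdot\theta')^{2q}\rangle,\qquad H_{q,j}(x)=\frac{q!\,2^{2q-j}}{(2q-j)!}\,\delta_j\big((x\cdot y)^{2q-j}\big),$$

*with $H_{q,j}=0$ for $j>2q$. Then*

$$H_q(x)+\sum_{j\ge1}H_{q,j}(x)=|x|^{2q}\qquad(x\in M).\tag{3}$$

*Proof.* Cubic volume growth gives $G_s[P]=O(s^{-k/2})$. Moving the origin to $x$ multiplies the Gaussian weight by $e^{-s|x|^2}e^{2sx\cdot y}$. Truncating the last exponential at degree $J$ costs $O(s^{(J+1-k)/2})$. So Theorem 3.1(c) holds for every origin, which gives the expansion.

The derivative of $s^{-3/2}G_s[P]$ is $-s^{-3/2}G_s[|y|^2P]$. Both have asymptotic expansions, and comparing them gives (2). For $x\in M$, uniformity gives $G_s[e^{2sx\cdot y}]=e^{s|x|^2}$. The coefficient of $s^q$ is (3), because $\delta_0(P)=\Gamma_k\langle P\rangle$. $\square$

We next introduce coordinates near infinity. Let $Z$ be the span of the $\xi_i$, and let $E=F\oplus Z$ be the span of $C$. At $\theta=c\omega+\xi_i$, the normal space $N_\theta$ of $C$ within $E$ consists of the vectors

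$$X=v\,(\omega/c-\theta)+U,\qquad v\in\mathbb R,\quad U\in Z,\quad U\perp\xi_i.$$

For $\theta'=c\omega'+\xi_{i'}$, put $t=\theta\cdot\theta'$ and $u=\omega\cdot\omega'$. Then

$$t=c^2u+\xi_i\cdot\xi_{i'},\qquad\theta'\cdot X=v(u-t)+U\cdot\xi_{i'}.\tag{4}$$

If $i'=i$, then $u-t=-\kappa(1-t)$, where $\kappa=c^{-2}-1>0$.

Apart from finitely many values, $t$ determines $i'$ and $u$. So $\theta'\cdot X=\varphi_X(t)$ for a bounded odd function $\varphi_X$, which is a multiple of $1-t$ on $(a_1,1)$. We have $H_q=1$ on $\Omega$, and

$$\nabla H_q(\theta)\cdot X=2q(2q+1)\int_0^1t^{2q-1}\varphi_X(t)\,dt.\tag{5}$$

**Lemma 3.3.** *There is $q_0$ such that, for every $\theta\in\Omega$, the map*
$$(X,\lambda)\mapsto\big(\nabla H_q(\theta)\cdot X-q\lambda\big)_{1\le q\le q_0}$$
*is injective on $N_\theta\times\mathbb R$. It has a left inverse depending continuously on $\theta$.*

*Proof.* Suppose the entries vanish for all $q\geq1$. Since (5) is bounded in $q$, we get $\lambda=0$. All odd moments of $\varphi_X$ on $(0,1)$ then vanish, so $\varphi_X=0$. Thus $X\perp\Omega$, and $X=0$. Finitely many $q$ therefore suffice at each $\theta$, and compactness gives a common $q_0$. The least squares left inverse is continuous. $\square$

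Weak convergence and the lower bound on the mass of balls imply that $M/R\to C$ locally in Hausdorff distance. Hence every $y\in M$ of large norm can be written as

$$y=r(\theta+X)+w,\qquad\theta\in\Omega,\quad X\in N_\theta,\quad w\in E^\perp,$$

where $r\theta$ is the nearest point of $C$. As $|y|\to\infty$, both $X$ and $w/r$ tend to zero, and every point of $\Omega$ occurs as a limit of $\theta$. The component $w$ is defined for all $y$, and we write $y_E=y-w$. Equation (3) becomes

$$H_q(\theta+X)-\Big(1+|X|^2+\frac{|w|^2}{r^2}\Big)^q+\sum_{j\ge1}r^{-j}H_{q,j}\Big(\theta+X+\frac wr\Big)=0.\tag{6}$$

Weak convergence also gives the following rule. If $g$ is locally bounded, $k\ge0$, and $g(y)=r^k(g_0(\theta)+o(1))$ on $M$ with $g_0$ continuous, then

$$s^{k/2}G_s[g]\to\Gamma_k\langle g_0\rangle.\tag{7}$$

**Lemma 3.4.** *The component $w$ is bounded on $M$. Suppose further that $j=1$, or that $j\ge2$, $M\subset E$ and $\delta_1=\dots=\delta_{j-1}=0$. Then*
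$$X=r^{-j}X_j(\theta)+O(r^{-j-1})$$
*for a continuous normal field $X_j$. This field satisfies $X_j(-\theta)=(-1)^{j+1}X_j(\theta)$ and*

$$\nabla H_q\cdot X_j+H_{q,j}=0\quad\text{on }\Omega,\qquad q\ge1.\tag{8}$$

*Proof.* Apply Lemma 3.3 to (6), and absorb the terms $O(|X|^2+|w|^4/r^4)$. This gives $|X|+|w|^2/r^2=O(1/r)$. Substituting back,

$$\nabla H_q(\theta)\cdot rX-q\frac{|w|^2}r+H_{q,1}(\theta)=O\Big(\frac{1+|w|}r\Big).$$

Hence $(rX,|w|^2/r)=(X_1(\theta),\lambda(\theta))+O((1+|w|)/r)$, with $X_1$ and $\lambda\ge0$ continuous. By (7), $\Gamma_1\langle\lambda\rangle=\delta_1(|w|^2)$, which is zero by parity. So $\lambda=0$ and $|w|^2=O(1+|w|)$. Thus $w$ is bounded, and the expansion of $X$ and (8) follow for $j=1$.

For $j\ge2$, equation (6) gives first $X=O(r^{-j})$, and then
$$\nabla H_q(\theta)\cdot r^jX+H_{q,j}(\theta)=O(1/r).$$
We conclude in the same way. The parity of $X_j$ follows from (8) and injectivity. $\square$

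## 4 Rigidity at infinity

**Lemma 4.1.** *Under the hypotheses of Lemma 3.4:*

*(a) if $j\ge2$, then $X_j=0$;*

*(b) if $j=1$, then $X_1$ is the normal component of a constant vector $T\in E$;*

*(c) if $X_j=0$, then $\delta_j$ vanishes on all polynomials in $y_E$.*

*Proof.* **The linearized equation.** Let $P$ be a homogeneous polynomial in $y_E$ of degree $k\ge j$, with $k-j$ even. Define $e(P)$ by

$$\delta_j(P)=\Gamma_{k-j}\big(\langle\nabla P\cdot X_j\rangle+e(P)\big).\tag{9}$$

If $P$ vanishes on $C$, then Lemma 3.4 and (7) give $e(P)=0$. Also $\delta_j(|w|^2P)=0$, since $w$ is bounded when $j=1$ and is zero when $j\ge2$. By (2) and $X_j\perp\theta$, it follows that $e(|y_E|^2P)=e(P)$.

Therefore $e$ is a well-defined functional on the polynomial functions on $\Omega$ of parity $(-1)^j$. Extend it by zero to the other parity. Substituting (9) into (8) gives, for $q\ge j$ and $k=2q-j$,

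$$2q\big\langle t^{2q-1}\,\theta'\cdot X_j(\theta)\big\rangle+B_q\Big(k\big\langle t^{k-1}\,\theta\cdot X_j(\theta')\big\rangle+e(t^k)\Big)=0.\tag{10}$$

Here the averages and $e$ act on $\theta'$, and

$$B_q=\frac{q!\,2^k\,\Gamma_{k-j}}{k!\,(2q+1)}=\prod_{b=0}^{j-1}\frac{2q-b}{2q+1-2b}.$$

**Separation of variables.** Describe $X_j$ on $S_i$ by its coordinates $v_i(\omega)$ and $U_i(\omega)$. The polynomial functions on $\Omega$ are the direct sum over $d\geq0$ of finite-dimensional spaces, consisting of the functions that are spherical harmonics of degree $d$ on each $S_i$. On each such space, $e$ is represented by averaging against an element $(e_i(\omega))_i$ of that space.

By (4), the kernels in (10) depend only on $i$, $i'$ and $\omega\cdot\omega'$. So (10) holds separately for the components of each degree $d$. Fix $d$, and let $v_i,U_i,e_i$ denote these components, evaluated at a fixed $\omega$. Put $A_{ii'}=U_i\cdot\xi_{i'}$, so that $A_{ii}=0$.

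The mean of a degree $d$ harmonic over the circle $\omega\cdot\omega'=u$ is its value at $\omega$ times the Legendre polynomial $\Pi_d(u)$. The integrands in (10) are even in $\theta'$. Hence

$$2q\int_0^1t^{2q-1}\varphi_1\,dt+B_q\Big(k\int_0^1t^{k-1}\varphi_2\,dt+\int_0^1t^k\varphi_3\,dt\Big)=0,\tag{11}$$

where, on the interval $(a_{\ell+1},a_\ell)$ belonging to a pair $(i,i')$ of level $\ell<L$,

$$\varphi_1=v_i(u-t)+A_{ii'},\qquad\varphi_2=\big(v_{i'}(u-t)+A_{i'i}\big)\Pi_d(u),\qquad\varphi_3=e_{i'}\Pi_d(u).$$

In these formulas $u=(t-\gamma)/c^2$, with $\gamma=\xi_i\cdot\xi_{i'}>0$. For fixed $i$, the vectors $\xi_{i'}$ of level less than $L$ and their negatives exhaust all the centers. So $U_i=0$ as soon as the corresponding $A_{ii'}$ vanish.

For the top interval, where $i'=i$, we write

$$\Pi(t)=\Pi_d\big(1-(1-t)/c^2\big),\qquad\psi=e_i\Pi+\kappa v_i\big((1-t)\Pi\big)'.$$

Then $\psi(1)=e_i-\kappa v_i$ and $\psi'(1)=(e_i-2\kappa v_i)\Pi'(1)$.

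**The case $j\ge2$.** The left side of (11) has the form $\sum_{\ell<L}a_\ell^{2q}R_\ell(q)$, with rational functions $R_\ell$. The $a_\ell$ here are distinct and positive, so each $R_\ell$ vanishes.

The function $R_0$ is obtained by extending the polynomials on the top interval to all of $[0,1]$. After an integration by parts, $R_0=0$ reads

$$\kappa v_i\,\frac{k+1}{(2q+1)B_q}=(k+1)\int_0^1t^k\psi\,dt.$$

Expanding as $k\to\infty$ gives

$$\kappa v_i\Big(1-\frac{j(j-1)}{2k}\Big)=\psi(1)-\frac{\psi'(1)}k+O(k^{-2}).$$

The constant term gives $e_i=2\kappa v_i$, hence $\psi'(1)=0$. The next term gives $v_i=e_i=0$, for every $i$.

For $1\le\ell<L$, the equation $\lim_qR_\ell(q)=0$ says that $\varphi_1+a_\ell^{-j}\varphi_2$ has no jump at $a_\ell$. Suppose $A$ vanishes on all pairs of level $\ell-1$. Then on pairs of level $\ell$,
$$A_{ii'}+a_\ell^{-j}A_{i'i}=0.$$
The same holds with $i$ and $i'$ exchanged. Since $a_\ell^{-j}>1$, both entries vanish. Induction gives $U_i=0$, which proves (a).

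**The case $j=1$.** Now $B_q=(k+1)/(k+2)$, and (11) becomes

$$k\int_0^1t^{k-1}(t\varphi_1+\varphi_2)\,dt+\int_0^1t^k(2\varphi_1+\varphi_3)\,dt=0\qquad(k=1,3,5,\dots).$$

A finite signed measure on $(0,1]$ is determined by its odd moments. Integration by parts therefore shows that

$$t\varphi_1+\varphi_2\ \text{ is continuous on }(0,1),\qquad(t\varphi_1+\varphi_2)'=2\varphi_1+\varphi_3\ \text{ on each interval}.\tag{12}$$

On the top interval the differential equation says $\psi\equiv\kappa v_i$. Thus
$$e_i=2\kappa v_i,\qquad v_i\big(\Pi+(1-t)\Pi'-1\big)\equiv0.$$

*Degree $d\ge2$.* The coefficient of $(1-t)^d$ forces $v_i=e_i=0$. On the other intervals (12) becomes $c^2A_{ii'}=A_{i'i}\Pi_d'(u)$. Since $\Pi_d'$ is nonconstant, both entries vanish. So this component of $X_1$ is zero.

*Degree $d=1$.* The differential equation in (12) becomes

$$\gamma(v_{i'}-v_i)+c^2A_{ii'}-A_{i'i}=0.\tag{13}$$

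Adding the equation with $i$ and $i'$ exchanged gives $A_{i'i}=-A_{ii'}$.

Suppose that $A=0$ and the two values of $v$ agree on all pairs of level $\ell-1$, where $1\le\ell<L$. Then $t\varphi_1+\varphi_2$ has right limit $v_i(1-a_\ell^2)$ at $a_\ell$. For a pair of level $\ell$, continuity gives
$$(1-a_\ell)(v_{i'}-v_i)+a_\ell A_{ii'}+A_{i'i}=0,$$
that is, $v_{i'}-v_i=A_{ii'}$. Now (13) reads $(\gamma+c^2+1)A_{ii'}=0$.

By induction and the parity of $X_1$, all $U_i$ vanish and all $v_i$ equal a single linear function $c\,T_F\cdot\omega$, with $T_F\in F$. This field is the normal component of $T_F$.

*Degree $d=0$.* Put $T_i=U_i-v_i\xi_i/c^2\in Z$. Its normal component on $S_i$ is $v_i(\omega/c-\theta)+U_i$. The differential equation in (12) reads $T_i\cdot\xi_{i'}=-\kappa v_{i'}$. By parity this extends to all $i'$. The right side does not depend on $i$, so all $T_i$ equal one vector $T_Z$.

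This proves (b), with $T=T_F+T_Z$.

In every case we found $e_i=2\kappa v_i$. So $X_j=0$ implies $e=0$, and (9) gives (c) in degrees at least $j$. Lower degrees follow from (2), because $3+k-j$ is odd when $k-j$ is even. $\square$

The component $w$ changes distances only at second order, so the linearized equation cannot detect it. To control it, we derive two inequalities of opposite sign for one second-order coefficient.

**Lemma 4.2.** *If $X_1=0$, then $w$ is constant on $M$.*

*Proof.* **The distribution of $w$ at infinity.** Let $V_s$ be the image of $s^{3/2}V$ under $y\mapsto(\sqrt s\,y_E,w)$. Let $P(y_E)$ be homogeneous of degree $k$, and let $Q(w)$ be a polynomial. Then $s^{k/2}G_s[PQ]$ is bounded. By the expansion in integer powers it converges as $s\to0$, and the limit is zero if $k$ is odd.

Any subsequential limit of $V_s$ has cubic growth and bounded $w$, so it is determined by these Gaussian moments. Hence $V_s$ converges. Being a full limit of rescalings, its limit is homogeneous of degree three in the first variable.

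It follows that there is a random pair $(\theta,w)$ such that (7) also holds for continuous functions $g_0(\theta,w)$, with $\mathrm Eg_0$ in place of $\langle g_0\rangle$. Here $\theta$ is uniform on $\Omega$, and the joint law is invariant under $\theta\mapsto-\theta$. Let $(\theta',w')$ be an independent copy, with expectation $\mathrm E'$, and put $t=\theta\cdot\theta'$.

**A recurrence.** We have $X=O(r^{-2})$. By Lemma 4.1(c), each $H_{q,1}$ vanishes on $E$. Its derivative in a direction of $E^\perp$ is computed from the extended rule (7). So (6), with index $q+1$, gives for $q\ge0$

$$\nabla H_{q+1}(\theta)\cdot r^2X-(q+1)|w|^2+2(q+1)(2q+1)\,w\cdot\mathrm E'[t^{2q}w']+H_{q+1,2}(\theta)=O(1/r).\tag{14}$$

By Lemma 3.3, $r^2X=\Xi(\theta,w)+O(1/r)$ for a continuous function $\Xi$ with values in $N_\theta$. Put

$$g_q=\mathrm E[\nabla H_q(\theta)\cdot\Xi],\qquad W=\mathrm E|w|^2,\qquad\mu=\delta_2(1)+W.$$

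Note that $g_0=0$.

For $q\ge1$, on $M$ we have
$$H_q(y)-|y|^{2q}=r^{2q-2}\big(\nabla H_q\cdot\Xi-q|w|^2+o(1)\big).$$
Using this, (2), and $\Gamma_{2q-2}=2\Gamma_{2q}/(2q+1)$, we find

$$\langle H_{q+1,2}\rangle=\frac{q+1}{\Gamma_{2q}}\,\delta_2(H_q)=\frac{q+1}{2q+1}\big(\delta_2(1)+2g_q-2qW\big).$$

This also holds for $q=0$. Now pass to the limit in (14) and take expectations. Since $\mathrm E[t^{2q}|w|^2]=W/(2q+1)$, the result is

$$\mu+2g_q+\frac{2q+1}{q+1}\,g_{q+1}=D_q,\qquad D_q:=(2q+1)^2\,\mathrm E\big[t^{2q}|w-w'|^2\big].\tag{15}$$

By (5), $g_q=2q(2q+1)\int_0^1t^{2q-1}\varphi\,dt$ for $q\geq 1$. Here $\varphi$ is bounded and equals $g(1-t)$ on $(a_1,1)$, for some constant $g$.

**Large $q$ gives $\mu\le0$.** The difference $g_q-g$ is exponentially small. So, up to exponentially small terms,

$$D_q=\mu+4g-\frac g{q+1}.\tag{16}$$

Let $b_d$ be the mean square of the degree $d$ harmonic component of $\mathrm E[w\mid\theta]$. For $t\in(a_1,1)$, the points $\theta,\theta'$ lie on the same sphere. With $u=1-(1-t)/c^2$,

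$$\mathrm E\big[|w-w'|^2\mid t\big]=2\Big(W-\sum_db_d\Big)+2\sum_db_d\big(1-\Pi_d(u)\big).$$

All terms are nonnegative. Negative $t$ contribute equally to $D_q$ by symmetry, and $|t|\le a_1$ contributes an exponentially small amount. Since $D_q$ is bounded, $W=\sum b_d$.

We have $|\Pi_d'|\le\Pi_d'(1)=d(d+1)/2$ on $[-1,1]$. Therefore

$$(2q+1)^2\int_{a_1}^12\big(1-\Pi_d(u)\big)t^{2q}\,dt\le\frac{d(d+1)}{c^2}\cdot\frac{2q+1}{2q+2},$$

and the left side tends to $d(d+1)/c^2$. By Fatou's lemma, $\Lambda=\sum_db_d\,d(d+1)/c^2$ is finite. Moreover $D_q\to\Lambda$, and $D_q\le\Lambda-\Lambda/(2q+2)$ up to exponentially small terms.

Comparison with (16) gives $\mu+4g=\Lambda$ and $g\ge\Lambda/2$. Thus $\mu\le-\Lambda\le0$.

**An alternating sum gives the opposite sign.** Define $\alpha_q$ by $(1-z)^{-1/2}=\sum\alpha_qz^q$. Then $(2q+1)\alpha_q/(q+1)=2\alpha_{q+1}$. Multiply (15) by $\alpha_qz^q$ and sum. For $0<|z|<1$ this gives

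$$\frac\mu{\sqrt{1-z}}+6(1+z)\int_0^1\frac{t\,\varphi(t)}{(1-zt^2)^{5/2}}\,dt=\mathrm E\Big[\frac{1+2zt^2}{(1-zt^2)^{5/2}}\,|w-w'|^2\Big].$$

As $z\downarrow-1$ the unknown function $\varphi$ disappears, leaving

$$\frac\mu{\sqrt2}=\mathrm E\big[J(t)|w-w'|^2\big],\qquad J(t)=\frac{1-2t^2}{(1+t^2)^{5/2}}.\tag{17}$$

The function $J$ changes sign. It satisfies

$$\int_0^1J\,dt=2^{-3/2},\qquad\tfrac13\le J(t)+t^2\le1\quad(|t|\le1).$$

For the integral, $t(1+t^2)^{-3/2}$ is a primitive. For the bounds, use $(1-2t^2)/3\le J\le1-2t^2$ when $t^2\le\frac12$, and $(1-2t^2)/2\le J\le0$ otherwise.

Put $\bar w=w-\mathrm Ew$. Then $\mathrm E[\bar w\cdot\bar w']=0$, and
$$\mathrm E[t^2\,\bar w\cdot\bar w']=\big|\mathrm E[\theta\otimes\theta\otimes\bar w]\big|^2\ge0.$$
Consequently

$$\mathrm E[J(t)\,\bar w\cdot\bar w']\le\mathrm E\big[(J(t)+t^2-\tfrac23)\,\bar w\cdot\bar w'\big]\le\tfrac13\mathrm E|\bar w|^2.$$

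Given $(\theta,w)$, the variable $t$ is uniform on $[-1,1]$. So (17) yields

$$\frac\mu{\sqrt2}\ge2\big(2^{-3/2}-\tfrac13\big)\mathrm E|\bar w|^2.$$

The constant is positive and $\mu\le0$. Hence $\bar w=0$ almost surely.

**From infinity to all of $M$.** Move the origin by $\mathrm Ew\in E^\perp$. This leaves $r$, $\theta$ and $X$ unchanged, and the limit law now has $w=0$. In the new coordinates the third term of (14) vanishes. Lemma 3.3 then gives $|w|^2=\lambda(\theta)+O(1/r)$ on $M$, with $\lambda$ continuous, and the limit law forces $\lambda=0$.

Thus $|w|^8=O(r^{-4})$ is $V$-integrable, and

$$s^{-3/2}G_s[|w|^8]\to\pi^{-3/2}\int|w|^8dV.$$

The expansion of $G_s[|w|^8]$ contains only integer powers of $s$, so this limit is zero. Hence $w=0$ on $M$. $\square$

**Proof of Theorem 2.1.** Planes and layered cones are 3-uniform, as shown in Section 2. Conversely, let $V$ be 3-uniform and not flat. By Theorem 3.1 and Lemma 3.1, $V_\infty=\mathcal H^3|_C$ for a layered cone $C$.

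Move the origin to the vector $T$ of Lemma 4.1(b). This subtracts the normal component of $T$ from $X_1$, so now $X_1=0$. By Lemma 4.2, a further translation in $E^\perp$ gives $M\subset E$. Lemma 4.1(c) gives $\delta_1=0$. Parts (a) and (c) then give $\delta_j=0$ for all $j\geq2$, by induction.

By (3), every nonzero $x\in M$ satisfies $H_q(x/|x|)=1$ for all $q$. If $x/|x|\notin\Omega$, the left side would tend to zero. So $M\subset C$.

The measures $V$ and $V_\infty$ now agree on all balls centered on $M$. By Besicovitch's differentiation theorem, $V=V_\infty|_M$. Their agreement on large balls then gives $V_\infty(C\setminus M)=0$, so $V=V_\infty$.

For each $L$ there are finitely many tables of levels, and a table determines the cone up to a rigid motion. Suppose $L$ were unbounded in a fixed $\mathbb R^N$. Magnify each cone by $1/c$ around a point of $\Omega$. A subsequence converges to a 3-uniform measure whose support contains a round cylinder $S^2\times\mathbb R$. No 3-plane or layered cone contains one, so $L$ is bounded.

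Finally, a layered cone is not a manifold, because removing its vertex disconnects it. $\square$

## 5 Uniform consistency and discussion

We pass to Theorem 2.2 by the method of blow-ups at moving points [1, 7]. The new input is that every limit has at most one singular point.

**Proof of Theorem 2.2.** Uniformly in $p$,

$$\mathrm E\hat f_m(p)=(f(p)+o(1))\,\Theta_{h_m}(p),\qquad\operatorname{Var}\hat f_m(p)\le\frac{\sup K}{mh_m^3}\,\mathrm E\hat f_m(p).$$

Any positive sequence tending to zero becomes an admissible bandwidth sequence if its terms are repeated often enough. So (a) is equivalent to

$$\sup_{p\in M}|\Theta_h(p)-1|\to0\quad\text{as }h\to0,\text{ for every kernel}.\tag{18}$$

Condition (b) implies (18) by passing to subsequences. Conversely, (18) gives $V(B(p,r))/(\omega_3r^3)\to1$ uniformly on $M$. The rescaled measures are then locally bounded, and along a convergent subsequence their supports converge locally in Hausdorff distance. Each limit is 3-uniform and has the origin in its support. Theorem 2.1 gives (b).

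Now fix a continuous $\chi\ge0$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define

$$\beta(p,r)=\min_Dr^{-5}\int\chi(|y-p|/r)\operatorname{dist}(y,D)^2\,dV(y),$$

where $D$ ranges over the 3-planes through $p$. This is jointly continuous in $p$, $r$ and the measure, and it vanishes on planes. On a layered cone, $\beta(p,r)\to0$ as $r\to0$ unless $p$ is the vertex. By Theorem 3.1(d), its limit as $r\to\infty$ exceeds $\varepsilon_0$.

We claim that there are $r_0>0$ and $A>2$ with the following property. If $p\in M$, $r\le r_0$ and $\beta(p,r)\ge\varepsilon_0$, then $\beta(p,r')\ge\varepsilon_0$ for some $r'\in[2r,Ar]$. Otherwise some limit in (b) would have $\beta(0,1)\ge\varepsilon_0$ and $\beta(0,r')\le\varepsilon_0$ for all $r'\ge2$, which is impossible. Iterating the claim, if $\beta(p,r_1)\ge\varepsilon_0$, then

$$\max_{r\le r'\le Ar}\beta(p,r')\ge\varepsilon_0\qquad\text{for all }r\in[r_1,r_0].\tag{19}$$

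Let $\Sigma$ be the set of $p\in M$ for which the inequality in (19) holds for all $r\in(0,r_0]$. In any limit in (b), a limit of rescaled points of $\Sigma$ satisfies this inequality at all scales. It is therefore the vertex of a layered cone. This proves the assertion about $p\in\Sigma$.

If $\Sigma$ were infinite, it would contain pairs of distinct points whose distances tend to zero. Rescaling by these distances would give a layered cone with two vertices. So $\Sigma$ is finite.

Suppose $p_k\to p$ and the limit in (b) is a layered cone. Then $\beta(p_k,Rr_k)\ge\varepsilon_0$ for some fixed $R$ and all large $k$ in the subsequence. Letting $k\to\infty$ in (19) shows that $p\in\Sigma$.

Consequently, near any $p\notin\Sigma$, the set $M$ is arbitrarily close to a plane in all sufficiently small balls, in Hausdorff distance relative to the radius. By Reifenberg's disk theorem [15], it is a topological 3-manifold there. $\square$

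The exceptional points do occur. Truncate a layered cone and close each of its $2L$ branches with a smooth cap. With $V=\mathcal H^3$, the resulting compact set satisfies (b). So the unmodified estimator (1) is uniformly consistent on it, including at the point where all the branches meet.

In Theorem 2.1 it is essential that all bandwidths are allowed. By Archimedes' theorem, the unit cylinder $S^2\times\mathbb R$ has no geometric bias for $h\le2$.

## 6 Conclusion and future work

In intrinsic dimension three and any ambient dimension, the supports with no geometric bias are exactly the planes and the layered cones. For positive continuous densities on compact supports, uniform consistency of the estimator (1) holds exactly when these are the only small-scale models of the volume measure. This allows nonsmooth supports, but only finitely many points at which the support fails to be a topological manifold.

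We have not treated $n\ge4$. Our argument uses the explicit form of the three-dimensional cones and their smoothness away from the vertex. In higher dimensions the uniform cones are themselves unclassified, and they can have nonisolated singularities. A natural next question is whether every $n$-uniform measure is a translate of its cone at infinity.
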